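\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\begin{center}
{\large\bf Large deviations and sharp averaging windows in almost sure limit theorems for random ratios, with applications to fractional Ornstein--Uhlenbeck processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
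\end{center}

{\small\noindent{\bf Abstract:}
Consider the least squares estimator of the drift $\theta>0$ of a continuously observed fractional Ornstein--Uhlenbeck process. C\'enac and Es-Sebaiy showed that the logarithmic empirical measures of its normalized errors converge almost surely to the normal law when the Hurst index $H$ lies in $(1/2,3/4)$. We prove that, for every $H\in(0,1)$, these measures satisfy a full large deviation principle with speed $\log n$ in the Kolmogorov distance. The rate function is an explicit Fisher information for $H\leq3/4$. For $H>3/4$ it is given by a variational formula involving the Rosenblatt process. Almost sure convergence, to the normal or the Rosenblatt law, holds even if only the indices between $n/(\log n)^{c_n}$ and $n$ are used, provided $c_n\to\infty$. It fails for every constant $c_n=c>0$, and we then identify all the limit points. The proofs rest on a general theorem for ratios whose numerator has increments depending locally on a fractional Brownian motion, under moment and weak convergence assumptions. That theorem also covers a moment estimator based on observations with step $n^{-\alpha}$, $0<\alpha<1$.
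\medskip

\noindent{\bf Key words}: Almost sure limit theorem; large deviations; Erd\H{o}s--R\'enyi law; least squares estimator; fractional Ornstein--Uhlenbeck process; Rosenblatt process.\par}

\section{Introduction}

Let $G_k$ be the standardized $k$th partial sum of independent, identically distributed variables with finite nonzero variance. The almost sure central limit theorem (ASCLT) of Brosamler \cite{Br}, Schatte \cite{Sc} and Lacey and Philipp \cite{LP} concerns the random measures
\begin{equation}\label{logav}
\Big(\sum_{k=m}^n\frac1k\Big)^{-1}\sum_{k=m}^n\frac1k\,\delta_{G_k}.
\end{equation}
It says that, for $m=1$, they converge with probability one to the standard normal law $\cN$. H\"ormann \cite{Ho} studied how far the weights $1/k$ can be increased. A finer description of \eqref{logav} is given by the large deviation principle (LDP) with speed $\log n$. For independent summands having all moments, it is due to March and Sepp\"al\"ainen \cite{MS} and Heck \cite{He}; see also Lifshits and Stankevich \cite{LS}. Heck and Maaouia \cite{HM} extended it to martingale additive functionals of recurrent Markov processes.

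For Gaussian functionals with long memory, criteria for the almost sure convergence of logarithmic averages were given by Bercu \emph{et al.}\ \cite{BNT} and Maini \emph{et al.}\ \cite{MRZ} in the central case, and by Azmoodeh and Nourdin \cite{AN} in the non-central case. C\'enac and Es-Sebaiy \cite{CE} showed that the ASCLT passes to ratios whose denominator tends to $1$ almost surely. These results do not determine the probability of a deviation, and we know of no LDP for \eqref{logav} for such nonlinear functionals.

We first fill this gap for a class of ratios built from a fractional Brownian motion. The numerator must have increments that depend locally on the noise, bounded normalized moments, and a limit process. The denominator must concentrate at $1$ faster than any power. Under these conditions, stated precisely in Section 3, the LDP holds with a rate function that depends only on the limit process (Theorem~\ref{thLDP}), and it yields sharp almost sure results (Theorem~\ref{thAS}). We apply both theorems to the fractional Ornstein--Uhlenbeck process
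\begin{equation}\label{OU}
X_0=0,\qquad dX_t=-\theta X_t\,dt+dB_t,\quad t\geq0,
\end{equation}
where $\theta>0$ and $B$ is a fractional Brownian motion of Hurst index $H\in(0,1)$.
\medskip

\emph{For continuous observations}, Hu and Nualart \cite{HN} introduced the least squares estimator (LSE) $\widehat\theta_t$ recalled in \eqref{LSE}. By \cite{HN} and Hu \emph{et al.}\ \cite{HNZ}, its normalized error $G_t=(\theta-\widehat\theta_t)/\sigma_t$ has a limit law $\nu_H$, which is normal for $H\leq3/4$ and Rosenblatt for $H>3/4$. Write $\widehat\mu_{m,n}$ for the corresponding measure \eqref{logav}. The main result of \cite{CE} on this estimator is that $\widehat\mu_{1,n}\to\cN$ almost surely if $1/2<H<3/4$. Theorem~\ref{thCont} gives the following, for all $H\in(0,1)$.
\begin{itemize}
\item If $n/m_n\to\infty$, then $\widehat\mu_{m_n,n}$ satisfies the LDP with speed $\log(n/m_n)$ and a rate function $\cI_H$. For $H\leq3/4$, the critical index included,
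\begin{equation}\label{DV}
\cI_H(\nu)=\frac18\int_\R\Big(\frac{p'(x)}{p(x)}+x\Big)^2p(x)\,dx
\end{equation}
if $\nu$ has a locally absolutely continuous density $p$, and $\cI_H(\nu)=\infty$ otherwise. For $H>3/4$ we obtain a variational formula but no closed form.
\item Almost surely $\widehat\mu_{m_n,n}\to\nu_H$ as soon as $\log(n/m_n)/\log\log n\to\infty$.
\item If $m_n=\lceil n/(\log n)^c\rceil$ with $c>0$, convergence fails. The set of limit points is almost surely $\{\cI_H\leq1/c\}$.
\end{itemize}

\emph{For discrete observations} with step $n^{-\alpha}$, we use the moment estimator of \cite{HNZ}, because the discretized LSE formed with ordinary products is inconsistent for $H>1/2$ (Remark~\ref{remLSE}). Theorem~\ref{thDisc} gives the same three conclusions for it, with rate function $(1-\alpha)\cI_H$, for all $H\in(0,1)$ and $\alpha\in(0,1)$.
\medskip

The idea of deriving an LDP from H\"older-type inequalities with exponents close to $1$ comes from the work of Chiyonobu and Kusuoka \cite{CK} on stationary hypermixing processes. Here such inequalities hold between distant time scales. We get them from a theorem of Chen \emph{et al.}\ \cite{CDP} and an angle estimate of the kind proved by Norros and Saksman \cite{NS}. The processes that we average are not stationary and depend on all earlier scales, so the main task is to control this memory at the exponential level. The passage from large deviations to short windows follows the pattern of Erd\H{o}s and R\'enyi \cite{ER}.

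Section 2 collects notation and known tools. The general theorems are stated and proved in Section 3, and Section 4 deals with the two estimators.

\section{Preliminaries}

We refer to \cite{NP} for Gaussian analysis and to \cite{DZ} for large deviations. Let $B=\{B_t,t\in\R\}$ be a fractional Brownian motion of index $H\in(0,1)$ on a complete probability space, and let $\cH$ be its Hilbert space of integrands. For step functions $h$ and $k$,
\begin{equation}\label{norm}
\|h\|_\cH^2=c_H\int_\R|\widehat h(x)|^2|x|^{1-2H}dx,\qquad
\langle h,k\rangle_\cH=H(2H-1)\iint\frac{h(u)k(v)}{|u-v|^{2-2H}}\,du\,dv,
\end{equation}
where $c_H>0$ and the second formula is used only for disjoint supports. We write $\cF_{s,t}$ for the completed $\sigma$-field generated by the increments of $B$ on $[s,t]$, $I_2$ for the double Wiener--It\^o integral, and $\|V\|_p=(\E|V|^p)^{1/p}$ for all $p>0$. On a finite sum of Wiener chaoses the norms $\|\cdot\|_p$, $2\leq p<\infty$, are equivalent. A nonzero element of the second chaos has an atomless law, which is determined by its cumulants.

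For $H>3/4$, the Rosenblatt process of index $2H-1$ (see \cite{Ta}) is the continuous process
\begin{equation}\label{Ros}
Z_t=I_2^W(K_t),\qquad K_t(y,y')=c\int_0^te_s(y)e_s(y')\,ds,\qquad e_s(y)=(s-y)_+^{H-3/2}.
\end{equation}
Here $W$ is a white noise on $\R$ and $c>0$ is such that $\E Z_t^2=t^{4H-2}$. The integral $\int e_se_{s'}$ is a constant multiple of $|s-s'|^{2H-2}$. Hence, for a step function $f$ on $[0,K]$ and $k\geq2$, the $k$th cumulant of $\int f\,dZ$ is $2^{k-1}(k-1)!\operatorname{tr}A^k$, where $A$ is the operator on $L^2[0,K]$ with kernel
\begin{equation}\label{RosA}
\big(\tfrac12(2H-1)(4H-3)\big)^{1/2}f(x)\,|x-y|^{2H-2}.
\end{equation}

Let $\cP(\R)$ be the set of probability measures on $\R$, with the Borel $\sigma$-field of the weak topology. Write $\mu(\varphi)=\int\varphi\,d\mu$, and let
\[
d_K(\mu,\nu)=\sup_{z\in\R}\big|\mu((-\infty,z])-\nu((-\infty,z])\big|.
\]
By P\'olya's theorem, weak convergence to an atomless limit implies convergence for $d_K$. We say that random elements $\mu_n$ of $\cP(\R)$ \emph{satisfy the LDP} with speed $L_n$ and rate $\cI$ if, for every Borel set $A$,
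\begin{equation}\label{LDP}
-\inf_{A^\circ}\cI\leq\liminf_n\frac{\log P(\mu_n\in A)}{L_n}\leq\limsup_n\frac{\log P(\mu_n\in A)}{L_n}\leq-\inf_{\overline A}\cI,
\end{equation}
\emph{where interior and closure are taken for $d_K$}. This implies the same statement for the weak topology.

The proofs take place in the larger set $\cP$ of probability measures on $\Rb=[-\infty,\infty]$. Put $\varrho(x,y)=|\arctan x-\arctan y|/\pi$. Let $\Phi$ be the compact convex set of functions on $\Rb$ that vanish at $0$ and are $1$-Lipschitz for $\varrho$. The distance
\[
d(\mu,\nu)=\max_{\varphi\in\Phi}\,(\mu-\nu)(\varphi)\leq1
\]
makes $\cP$ compact and induces the weak topology on $\cP(\R)$. On $\cP(\R)$ we have $d\leq d_0$, where $d_0$ is the Kantorovich distance for the cost $1\wedge|x-y|$.

Our main external tool is the following pair of inequalities.

\begin{theorem}[Chen \emph{et al.}\ {\cite[Theorem 1]{CDP}}]\label{thCDP}
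Let $(N_1,\dots,N_J)$ be a centered Gaussian vector made of finite-dimensional blocks. Let $T$ be its covariance matrix and $T_0$ the block diagonal part of $T$. Let $f_j\geq0$ be measurable and $p>0$. If $T\leq pT_0$, then $\E\prod_jf_j(N_j)\leq\prod_j\|f_j(N_j)\|_p$. If $T\geq pT_0$, the opposite inequality holds.
\end{theorem}

The letters $C$ and $C_p$ denote positive constants whose value may change from line to line.

\section{Large deviations and almost sure limit theorems}

We consider ratios
\begin{equation}\label{ratio}
G_t=\frac{S_t/b_t+D_t}{R_t},\qquad t\geq1,
\end{equation}
under the following assumptions. We also write $S(t)$ and $b(t)$ for $S_t$ and $b_t$.
\begin{itemize}
\item[(A1)] The process $\{S_t,t\geq0\}$ is right-continuous, and $S_t-S_s$ is $\cF_{s/2,t}$-measurable for $2\leq s\leq t$.
\item[(A2)] The function $b:[1,\infty)\to(0,\infty)$ is continuous and regularly varying of index $\gamma>0$, and $\sup_{t\geq1}\|S_t/b_t\|_p<\infty$ for all $p<\infty$.
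\item[(A3)] As $t\to\infty$, the finite-dimensional laws of $\{S_{tv}/b_t,v>0\}$ converge to those of a continuous process $Z$. For $0<s<1$ the law of $Z_1-Z_s$ has no atoms.
\item[(A4)] The processes $D$ and $R$ are measurable, $R>0$, and for all $\ep,p>0$,
\[
P(|D_t|+|R_t-1|>\ep)=O(t^{-p})\quad\text{as }t\to\infty.
\]
\end{itemize}
Let $\nu_Z$ be the law of $Z_1$. For $a\geq0$ and $L>0$, set
\[
\xi_u=\frac{S(e^u)}{b(e^u)},\qquad\zeta_u=e^{-\gamma u}Z_{e^u},\qquad
\mu_{a,L}=\frac1L\int_a^{a+L}\delta_{\xi_u}\,du,\qquad
\mu^G_{a,L}=\frac1L\int_{e^a}^{e^{a+L}}\delta_{G_t}\,\frac{dt}t.
\]
By (A2) and (A3), the finite-dimensional laws of $\xi_{a+\cdot}$ converge to those of $\zeta$ as $a\to\infty$. In particular $\zeta$ is stationary.

\begin{theorem}\label{thLDP}
Assume \emph{(A1)--(A4)}. For every $\varphi\in C(\Rb)$ the limit
\[
\Lambda(\varphi)=\lim_{\tau\to\infty}\frac1\tau\log\E\exp\int_0^\tau\varphi(\zeta_u)\,du
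\]
exists. The convex function
\begin{equation}\label{rate}
\cI_Z(\nu)=\sup_{\varphi\in C(\Rb)}\{\nu(\varphi)-\Lambda(\varphi)\}
\end{equation}
vanishes exactly at $\nu_Z$. Its level sets consist of atomless measures on $\R$ and are compact for $d_K$. For all sequences $a_n\geq0$ and $L_n\to\infty$, the measures $\mu^G_{a_n,L_n}$ satisfy the LDP with speed $L_n$ and rate $\cI_Z$.
\end{theorem}

\begin{theorem}\label{thAS}
Assume \emph{(A1)--(A4)}.
\begin{itemize}
\item[(i)] Almost surely, $d_K(\mu^G_{a_n,L_n},\nu_Z)\to0$ for all sequences with $a_n\geq0$ and $L_n/\log(2+a_n)\to\infty$.
\item[(ii)] Let $c>0$. Almost surely, the set of limit points of $\mu^G_{u-c\log u,\,c\log u}$ as $u\to\infty$, for the weak topology or for $d_K$, is $\{\nu:\cI_Z(\nu)\leq1/c\}$.
\end{itemize}
\end{theorem}

\begin{remark}
The condition $R_t\to1$ a.s., which suffices for the ASCLT in \cite{CE}, cannot replace (A4). Indeed, take $D=0$ and $R_t=1+\one_{\{t\leq T\}}$, where $T$ is independent of $S$ and $P(T>t)=1/\log t$ for large $t$. Then $\mu^G_{0,L}$ is close to the law of $Z_1/2$ with probability at least of order $1/L$, so the upper bound in \eqref{LDP} fails.

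Assumptions (A1)--(A3) hold for the Hermite variations $S_t=\sum_{1\leq k\leq t}H_q(B_k-B_{k-1})$, $q\geq2$, by the limit theorems of \cite{BM,DM,Ta} and the equivalence of norms on a chaos. Thus the two theorems also refine the almost sure limit theorems of \cite{BNT,AN} for these variations.
\end{remark}

Both theorems will follow from three lemmas. The first one deals with the ratio.

\begin{lemma}\label{lemRatio}
Under \emph{(A4)}, for all $\ep,\beta>0$ we have
$\sup_{a\geq0}P\big(d(\mu^G_{a,L},\mu_{a,L})>\ep\big)=O(e^{-\beta L})$ as $L\to\infty$.
\end{lemma}

The second one says that distant time scales of $B$ are almost independent.

\begin{lemma}\label{lemDec}
\emph{(i)} For each $\eta\in(0,1)$ there is $g=g(\eta,H)>0$ with the following property. If $0<s_j<t_j$, $s_{j+1}\geq e^gt_j$, and $V_j\geq0$ is $\cF_{s_j,t_j}$-measurable for $1\leq j\leq J$, then
\[
\prod_j\|V_j\|_{1-\eta}\leq\E\prod_jV_j\leq\prod_j\|V_j\|_{1+\eta}.
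\]
\emph{(ii)} There is $p_0=p_0(H)\geq1$ such that $\E\prod_jV_j\leq\prod_j\|V_j\|_{p_0}$ whenever $u_j-u_{j-1}\geq1$ and $V_j\geq0$ is $\cF_{e^{u_{j-1}}/2,\,e^{u_j}}$-measurable for $1\leq j\leq J$.
\end{lemma}

The third one replaces long blocks of $\xi$ by independent copies of $\zeta$. Let $\cL$ be the set of continuous maps $F:\cP\to[-1,1]$ that are $1$-Lipschitz for $d_0$ on $\cP(\R)$. For continuous $F:\cP\to\R$, put
\[
\Lambda_\tau(F)=\frac1\tau\log\E\exp\big(\tau F(\mu^\zeta_\tau)\big),\qquad\mu^\zeta_\tau=\frac1\tau\int_0^\tau\delta_{\zeta_u}\,du.
\]

\begin{lemma}\label{lemFac}
Assume \emph{(A1)--(A3)}. For $M_0,\ep>0$ there is $\tau_0=\tau_0(M_0,\ep)$ such that, for $\tau\geq\tau_0$, $0<M\leq M_0$, and every sequence $(F_j)_{j\geq0}$ taking finitely many values in $\cL$,
\[
\limsup_{J\to\infty}\,\sup_{a\geq0}\Big|\frac1{J\tau}\log\E\exp\Big(M\tau\sum_{j<J}F_j(\mu_{a+j\tau,\tau})\Big)-\frac1J\sum_{j<J}\Lambda_\tau(MF_j)\Big|\leq\ep M.
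\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemRatio}]
For each $x$ the map $v\mapsto\arctan(xe^{-v})$ is $1$-Lipschitz. Hence
\[
\varrho_u:=\varrho(G_{e^u},\xi_u)\leq|D_{e^u}|+|\log R_{e^u}|.
\]
Since $\varrho\leq1$, for $0<\ep<1$ we have
\[
d(\mu^G_{a,L},\mu_{a,L})\leq2\ep+\frac1L\int_{a+\ep L}^{a+L}\one_{\{\varrho_u>\ep\}}\,du.
\]
By Markov's inequality, the left side exceeds $3\ep$ with probability at most $\ep^{-1}\sup_{u\geq\ep L}P(\varrho_u>\ep)$. By (A4), this is $O(e^{-p\ep L})$ for every $p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemDec}]
Let $\psi$ be a $C^1$ function supported in an interval of length $\ell$. Split $\int|\widehat\psi(x)|^2|x|^{2H-1}dx$ at $|x|=1/\ell$. Use $|\widehat\psi|\leq\ell\|\psi\|_\infty$ on the first part and $\int x^2|\widehat\psi|^2\leq2\pi\ell\|\psi'\|_\infty^2$ on the second. Parseval's identity, the Cauchy--Schwarz inequality and \eqref{norm} then give, for every step function $h$,
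\begin{equation}\label{dual}
\Big|\int h\psi\Big|\leq C\|h\|_\cH\,\ell^{1-H}\big(\|\psi\|_\infty+\ell\|\psi'\|_\infty\big).
\end{equation}
Let $h$ and $k$ be step functions supported in $[0,t]$ and $[s,\infty)$, where $s\geq8t$. For $|u|\leq s/4$ put $\Psi(u)=\int k(v)(v-u)^{2H-2}dv$. Choose a smooth $\chi$ supported in $[1/2,2]$ such that $\sum_{i\geq0}\chi(2^{-i}v)=1$ for $v\geq1$. Apply \eqref{dual} to $k$, testing it against $v\mapsto\chi(v/(2^is))(v-u)^{2H-2}$ and against the $u$-derivative of this function. This gives
\[
|\Psi(u)|+s|\Psi'(u)|\leq C\|k\|_\cH\sum_{i\geq0}(2^is)^{H-1}\leq C\|k\|_\cH\,s^{H-1}.
\]
Next apply \eqref{dual} to $h$ and $\Psi\chi_0(\cdot/t)$, where $\chi_0$ is smooth, equals $1$ on $[0,1]$ and is supported in $(-2,2)$. By \eqref{norm} we obtain the angle estimate (compare \cite{NS})
\[
|\langle h,k\rangle_\cH|\leq C(t/s)^{1-H}\|h\|_\cH\|k\|_\cH.
\]
In (i) we have $t_i/s_j\leq e^{-g(j-i)}$ for $i<j$. So for step functions $h_j$ supported in $[s_j,t_j]$, and $g$ large,
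\[
\Big|\,\Big\|\sum_jh_j\Big\|_\cH^2-\sum_j\|h_j\|_\cH^2\Big|\leq2C\sum_{m\geq1}e^{-(1-H)gm}\sum_j\|h_j\|_\cH^2\leq\eta\sum_j\|h_j\|_\cH^2.
\]
Theorem~\ref{thCDP} now proves (i) when each $V_j$ depends on finitely many increments. Martingale convergence extends it to bounded $V_j$, and monotone convergence to all $V_j\geq0$.

For (ii), fix an integer $r\geq g(1/2,H)+2$. Separate the residue classes of $j$ modulo $r$ by H\"older's inequality, and apply (i) with $\eta=1/2$ in each class. This gives $p_0=3r/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemFac}]
Potter's bound for regularly varying functions gives $b_s/b_t\leq C(s/t)^{\gamma/2}$ for $1\leq s\leq t$. Hence, for $v\geq0$ and $y\in\R$,
\begin{equation}\label{logbound}
\int_v^\infty1\wedge\frac{|y|\,b(e^v)}{b(e^u)}\,du\leq C+C\log(1+|y|).
\end{equation}
If $|V|\leq K$, then $r\mapsto\log\E e^{rV}$ is $K$-Lipschitz and vanishes at $0$. Therefore
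\begin{equation}\label{elem}
\big|r^{-1}\log\E e^{rV}-\log\E e^V\big|\leq2K|r-1|,\qquad r>0.
\end{equation}

Fix $\eta\in(0,1)$, take $g$ from Lemma~\ref{lemDec}, and let $\tau\geq g+2$. Put $u_j=a+j\tau+g+1$. On the block $[a+j\tau,a+(j+1)\tau)$ define
\[
\xi'_u=\frac{S(e^u)-S(e^{u_j})}{b(e^u)}\,\one_{\{u\geq u_j\}},
\]
and let $\mu'_j$ be the normalized occupation measure of $\xi'$ on this block. By (A1), $\mu'_j$ is measurable for $\cF_{e^{a+j\tau+g},\,e^{a+(j+1)\tau}}$.

We first bound the total error $\mathcal E=\int_a^{a+J\tau}1\wedge|\xi_u-\xi'_u|\,du$. Let $U_0=\xi_{u_0}$ and $U_i=(S(e^{u_i})-S(e^{u_{i-1}}))/b(e^{u_i})$ for $i\geq1$. For $u\geq u_j$ in the $j$th block,
\[
\xi_u-\xi'_u=\sum_{i\leq j}U_i\,\frac{b(e^{u_i})}{b(e^u)}.
\]
The function $1\wedge|x|$ is subadditive, so \eqref{logbound} yields
\[
\mathcal E\leq J(g+C)+C\sum_{i<J}\log(1+|U_i|).
\]
By (A2), $\|U_i\|_p\leq C_p$ for all $p$, uniformly in $i$, $a$ and $\tau$. Separate $U_0$ by the Cauchy--Schwarz inequality and apply Lemma~\ref{lemDec}(ii) to the other factors. For $\beta_0=M_0(1+\eta)/\eta$ this gives $\log\E e^{\beta_0\mathcal E}\leq\beta_0C_1J$, where $C_1$ depends on $M_0$ and $\eta$ but \emph{not on $a$, $J$ or $\tau$}. By Jensen's inequality,
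\begin{equation}\label{err}
\log\E e^{\beta\mathcal E}\leq\beta C_1J,\qquad0\leq\beta\leq\beta_0.
\end{equation}

Set $\Sigma_j=M\tau F_j(\mu_{a+j\tau,\tau})$ and $\Sigma'_j=M\tau F_j(\mu'_j)$, and let $\Sigma$ and $\Sigma'$ be their sums over $j<J$. Then $|\Sigma|,|\Sigma'|\leq MJ\tau$ and $|\Sigma-\Sigma'|\leq M\mathcal E$. Apply H\"older's inequality with exponents $1+\eta$ and $(1+\eta)/\eta$ to $e^\Sigma\leq e^{\Sigma'}e^{M\mathcal E}$ and to $e^{\Sigma'}\leq e^{\Sigma}e^{M\mathcal E}$. With \eqref{elem} and \eqref{err}, we get
\begin{equation}\label{swap}
|\log\E e^\Sigma-\log\E e^{\Sigma'}|\leq MJ(2\eta\tau+C_1).
\end{equation}
By Lemma~\ref{lemDec}(i) and \eqref{elem},
\[
\Big|\log\E e^{\Sigma'}-\sum_{j<J}\log\E e^{\Sigma'_j}\Big|\leq2\eta MJ\tau.
\]
We also apply \eqref{swap} to each single block, that is, with $J=1$ and with $a+j\tau$ in place of $a$. Together these estimates give
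\[
\frac1{J\tau}\Big|\log\E e^{\Sigma}-\sum_{j<J}\log\E e^{\Sigma_j}\Big|\leq M\Big(6\eta+\frac{2C_1}\tau\Big).
\]
Choose first $\eta$ and then $\tau_0$ so that the right side is at most $\ep M$ for $\tau\geq\tau_0$.

Finally, for fixed $\tau$, the measure $\mu_{a,\tau}$ converges in law to $\mu^\zeta_\tau$ in $\cP$ as $a\to\infty$. Indeed, for $\varphi_1,\dots,\varphi_k\in C(\Rb)$, Fubini's theorem and dominated convergence give $\E\prod_i\mu_{a,\tau}(\varphi_i)\to\E\prod_i\mu^\zeta_\tau(\varphi_i)$. Such products span a dense subspace of $C(\cP)$, by the Stone--Weierstrass theorem. There are finitely many distinct $F_j$, and $a+j\tau\geq j\tau$. Hence $\tau^{-1}\log\E e^{\Sigma_j}-\Lambda_\tau(MF_j)\to0$ as $j\to\infty$, uniformly in $a\geq0$. Averaging over $j<J$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLDP}]
\emph{Step 1: the limit $\Lambda$ and the upper bound.}
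Let $\cL_0$ be the set of $\varphi\in C(\Rb)$ with $|\varphi|\leq1$ and $|\varphi(x)-\varphi(y)|\leq1\wedge|x-y|$ on $\R$. We identify $\varphi$ with the map $\mu\mapsto\mu(\varphi)$, so that $\Phi\subset\cL_0\subset\cL$. Apply Lemma~\ref{lemFac} with $F_j=\varphi\in\cL_0$. An incomplete last block changes the exponent by at most $M\tau$, so
\[
\limsup_{L\to\infty}\,\sup_{a\geq0}\Big|\frac1L\log\E e^{LM\mu_{a,L}(\varphi)}-\Lambda_\tau(M\varphi)\Big|\leq\ep M
\]
for all $\tau\geq\tau_0$. Thus $\Lambda_\tau(M\varphi)$ has a limit $\Lambda(M\varphi)$ as $\tau\to\infty$. The quantity $L^{-1}\log\E e^{LM\mu_{a,L}(\varphi)}$ has the same limit, uniformly in $a$, and
\begin{equation}\label{unif}
|\Lambda(M\varphi)-\Lambda_\tau(M\varphi)|\leq\ep M\qquad\big(\varphi\in\cL_0,\ 0<M\leq M_0,\ \tau\geq\tau_0(M_0,\ep)\big).
\end{equation}
Both convergences extend to $C(\Rb)$, because the functions $M\varphi$ are dense there and all the functionals are $1$-Lipschitz for the uniform norm. Define $\cI=\cI_Z$ on $\cP$ by \eqref{rate}. It is nonnegative, convex and lower semicontinuous. The Chebyshev bound for compact sets \cite[Theorem 4.5.3]{DZ} gives the large deviation upper bound for $\mu_{a_n,L_n}$ and every closed subset of $\cP$.

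\emph{Step 2: the lower bound.}
Let $\cI(\nu)<\infty$ and $M,\ep>0$. Take an $\ep$-net $\nu_1,\dots,\nu_K$ of $(\cP,d)$, and then $\tau\geq\tau_0(M,\ep)$ with $\log K\leq\ep M\tau$. Put $F^{(i)}=-d(\cdot,\nu_i)\in\cL$ and $c_i=-\Lambda_\tau(MF^{(i)})$. For $\varphi\in\Phi$ and $\mu\in\cP$,
\[
\mu(\varphi)\leq\max_i\{\nu_i(\varphi)+F^{(i)}(\mu)\}+2\ep.
\]
We bound a maximum of $K$ exponentials by their sum and use \eqref{rate} and \eqref{unif}. This gives
\[
M\nu(\varphi)-\cI(\nu)-\ep M\leq\Lambda_\tau(M\varphi)\leq\max_i\{M\nu_i(\varphi)-c_i\}+3\ep M.
\]
So, with $w$ ranging over probability vectors in $\R^K$,
\[
\min_{\varphi\in\Phi}\,\max_w\,\sum_iw_i\{M(\nu_i-\nu)(\varphi)-c_i\}\geq-\cI(\nu)-4\ep M.
\]
The expression is continuous and affine in each variable, and both sets are compact and convex. By the minimax theorem there is therefore a vector $w$ such that $\nu_w=\sum_iw_i\nu_i$ satisfies
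\begin{equation}\label{minimax}
M\,d(\nu_w,\nu)+\sum_iw_ic_i\leq\cI(\nu)+4\ep M.
\end{equation}
Choose labels $i(0),i(1),\dots$ with limiting frequencies $w$, and let $J=\lfloor L/\tau\rfloor$. By convexity of $d$,
\[
d(\mu_{a,L},\nu)\leq\frac1J\sum_{j<J}d(\mu_{a+j\tau,\tau},\nu_{i(j)})+d(\nu_w,\nu)+o(1)
\]
as $L\to\infty$, where $o(1)$ is deterministic and independent of $a$. Lemma~\ref{lemFac} with $F_j=F^{(i(j))}$, together with \eqref{minimax}, gives
\[
\liminf_{L\to\infty}\,\inf_{a\geq0}\frac1L\log\E e^{-LMd(\mu_{a,L},\nu)}\geq-\cI(\nu)-5\ep M.
\]
We now let $\ep\to0$. For $\delta>0$ the expectation is at most $P(d(\mu_{a,L},\nu)<\delta)+e^{-LM\delta}$. Taking $M>\cI(\nu)/\delta$ proves the lower bound for all open subsets of $\cP$.

\emph{Step 3: the zero of $\cI$ and the points at infinity.}
Jensen's inequality and stationarity give $\Lambda(\varphi)\geq\nu_Z(\varphi)$, so $\cI(\nu_Z)=0$. Conversely, suppose $\cI(\nu)=0$, and let $\varphi\in\cL_0$ and $\tau=\tau_0(1,\ep)$. By \eqref{unif},
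\[
\nu(\varphi)\leq M^{-1}\Lambda_\tau(M\varphi)+\ep,\qquad0<M\leq1.
\]
Letting $M\to0$ and then $\ep\to0$ gives $\nu(\varphi)\leq\nu_Z(\varphi)$. The same holds for $-\varphi$, so $\nu=\nu_Z$.

Next let $\varphi_K(x)=1\wedge(|x|-K)_+$, which belongs to $\cL_0$, and let $\tau=\tau_0(M,1/M)$. By dominated convergence, $\Lambda_\tau(M\varphi_K)\to0$ as $K\to\infty$. Then \eqref{unif} gives $\cI(\nu)\geq M\nu(\{-\infty,\infty\})-1$ for every $M$. Hence $\cI=\infty$ outside $\cP(\R)$.

\emph{Step 4: atoms.}
Suppose $\nu(\{z\})>q>0$ for some $z\in\R$, and let $O=(z-\delta,z+\delta)$. For $j\geq1$, let $\ell_j$ be the time that $\xi$ spends in $O$ during $[j,j+1]$. If $j\leq u<v\leq j+1$ and $\xi_u,\xi_v\in O$, then
\[
\Big|\frac{S(e^v)-S(e^u)}{b(e^v)}-z\Big(1-\frac{b(e^u)}{b(e^v)}\Big)\Big|\leq C\delta.
\]
Let $V_j$ be twice the area of the set of pairs $j\leq u<v\leq j+1$ that satisfy this inequality. Then $\ell_j^2\leq V_j\leq1$, and $V_j$ is $\cF_{e^j/2,\,e^{j+1}}$-measurable. By (A3), the portmanteau theorem and Fatou's lemma,
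\[
\limsup_j\E V_j\leq\omega(\delta):=2\iint_{0<u<v<1}P\big(|Z_1-Z_{e^{u-v}}-z(1-e^{\gamma(u-v)})|\leq C\delta\big)\,du\,dv.
\]
The increments in this formula have no atoms, so $\omega(\delta)\to0$ as $\delta\to0$. If $\mu_{1,J}(O)>q$, then $\sum_{j\leq J}V_j\geq Jq^2$ by the Cauchy--Schwarz inequality. Lemma~\ref{lemDec}(ii) therefore gives, for $\beta>0$,
\[
P(\mu_{1,J}(O)>q)\leq e^{-\beta q^2J}\prod_{j\leq J}\big(1+e^{p_0\beta}\,\E V_j\big)^{1/p_0}.
\]
The set $\{\mu:\mu(O)>q\}$ is an open neighbourhood of $\nu$. By Step 2, $\cI(\nu)\geq\beta q^2-e^{p_0\beta}\omega(\delta)$. Letting $\delta\to0$ and then $\beta\to\infty$ shows that $\cI(\nu)=\infty$.

\emph{Step 5: conclusion.}
By Lemma~\ref{lemRatio} and \cite[Theorem 4.2.13]{DZ}, the bounds of Steps 1 and 2 also hold for $\mu^G_{a_n,L_n}$ in $(\cP,d)$. Every $\nu$ of finite rate is an atomless measure on $\R$. By P\'olya's theorem, such a $\nu$ has the same neighbourhoods in $\cP(\R)$ for $d$ and for $d_K$. Hence the infima in \eqref{LDP} are the same for both distances, and the level sets, which are compact for $d$, are compact for $d_K$.
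\end{proof}

The argument of Step 5 also shows that the LDP persists if the measures are modified, within $\cP(\R)$, by at most a deterministic $o(1)$ in total variation.

\begin{proof}[Proof of Theorem \ref{thAS}]
By P\'olya's theorem it suffices to work in $(\cP,d)$. The bounds obtained there hold along all sequences, and hence uniformly in $a$. Note also that moving the ends of a window by $O(1)$ changes $\mu^G_{a,L}$ by $O(1/L)$ in total variation.

(i) For $\ep>0$, the infimum of $\cI_Z$ over the compact set $\{d(\cdot,\nu_Z)\geq\ep\}$ exceeds some $\beta>0$. Thus $P(d(\mu^G_{a,L},\nu_Z)\geq\ep)\leq Ce^{-\beta L}$. This is summable over the integer pairs with $a\geq0$ and $L\geq2\beta^{-1}\log(2+a)$. The Borel--Cantelli lemma, applied for each rational $\ep$, gives (i).

(ii) Write $\pi_u=\mu^G_{u-c\log u,\,c\log u}$ and $\mathcal K=\{\cI_Z\leq1/c\}$. By Lemma~\ref{lemRatio} with $\beta=2/c$ and the Borel--Cantelli lemma along integers $u$, we may assume that $G_t=S_t/b_t$. The infimum of $\cI_Z$ over $\{d(\cdot,\mathcal K)\geq\ep\}$ exceeds $1/c$. Hence $P(d(\pi_u,\mathcal K)\geq\ep)$ is summable over integers $u$, and almost surely all limit points lie in $\mathcal K$.

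Conversely, let $c\,\cI_Z(\nu)<1$ and choose $\delta>0$ with $(1+\delta)c\,\cI_Z(\nu)<1$. For large $i$ put $u_i=i^{1+\delta}$, $L_i=c\log u_i$ and $a_i=u_i-L_i$. The lower bound gives $\sum_iP(d(\pi_{u_i},\nu)<\ep)=\infty$ for every $\ep>0$. Let $\pi'_i$ be the normalized occupation measure of $(S(e^u)-S(e^{a_i}))/b(e^u)$ over $u\in[a_i,u_i]$. By \eqref{logbound},
\[
L_i\,d(\pi_{u_i},\pi'_i)\leq C+C\log(1+|\xi_{a_i}|),
\]
so (A2) implies $\sum_iP(d(\pi_{u_i},\pi'_i)>\ep)<\infty$. The events $A_i=\{d(\pi'_i,\nu)<2\ep\}$ therefore satisfy $\sum_iP(A_i)=\infty$. Moreover $A_i\in\cF_{e^{a_i}/2,\,e^{u_i}}$ and $a_{i+1}-u_i\to\infty$. For all large $i_0$, Lemma~\ref{lemDec}(i) gives
\[
P\Big(\bigcap_{i\geq i_0}A_i^c\Big)\leq\prod_{i\geq i_0}(1-P(A_i))^{2/3}=0.
\]
So almost surely $d(\pi_{u_i},\nu)<3\ep$ infinitely often, and $\nu$ is a limit point. By convexity, mixing with $\nu_Z$ shows that $\{\cI_Z<1/c\}$ is dense in $\mathcal K$. We apply the argument to a countable dense subset of $\{\cI_Z<1/c\}$. Since the set of limit points is closed, this ends the proof.
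\end{proof}

\section{Application to drift estimators for the fractional Ornstein--Uhlenbeck process}

We begin with some facts about the stationary solution of the equation in \eqref{OU} (see \cite{CKM}),
\[
Y_t=\int_{-\infty}^te^{-\theta(t-s)}dB_s=\theta\int_0^\infty e^{-\theta v}(B_t-B_{t-v})\,dv.
\]
We have $X_t=Y_t-e^{-\theta t}Y_0$. Put $\lambda=H\Gamma(2H)\theta^{-2H}$ and $\kappa=H(2H-1)\theta^{-2}$. The second expression for $Y_t$ gives
\[
\rho(t):=\E(Y_tY_0)=\frac\theta4\int_\R e^{-\theta|v|}\big(|t+v|^{2H}-|t|^{2H}\big)\,dv.
\]
Thus $\rho(0)=\lambda$ and $\rho$ is locally absolutely continuous. Taylor's formula on $|v|\leq t/2$ shows that, as $t\to\infty$,
\begin{equation}\label{rho}
\rho(t)=\kappa t^{2H-2}+O(t^{2H-4}),\qquad\rho'(t)=O(t^{2H-3}).
\end{equation}
For $t\geq1$ define positive numbers $b_t$ and $\sigma_t$ by
\begin{equation}\label{b}
b_t^2=\begin{cases}
2t\int_\R\rho(s)^2ds,&H<3/4,\\[2pt]
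4\kappa^2\,t\log(1+t),&H=3/4,\\[2pt]
\dfrac{2\kappa^2\,t^{4H-2}}{(2H-1)(4H-3)},&H>3/4,
\end{cases}
\qquad\qquad\sigma_t=\frac{\theta\,b_t}{\lambda\,t}.
\end{equation}
Let $Z$ be a standard Brownian motion if $H\leq3/4$, and the Rosenblatt process \eqref{Ros} if $H>3/4$. We write $\nu_H=\nu_Z$ and $\cI_H=\cI_Z$. Neither depends on $\theta$.

The process $X$ depends on the whole past of $B$, so we truncate its memory. Set
\[
X^\circ_v=\int_{v/2}^ve^{-\theta(v-s)}dB_s=Y_v-e^{-\theta v/2}Y_{v/2},\qquad S_t=\int_0^t\big((X^\circ_v)^2-\lambda\big)\,dv.
\]

\begin{lemma}\label{lemS}
For $\theta>0$ and $H\in(0,1)$, these $S$, $b$ and $Z$ satisfy \emph{(A1)--(A3)} with $\gamma=\max(1/2,2H-1)$. Moreover, for all $p<\infty$,
\begin{equation}\label{close}
\sup_{t\geq0}\ \sup_{t\leq T\leq t+1}\Big\|\int_0^T(X_v^2-\lambda)\,dv-S_t\Big\|_p<\infty.
\end{equation}
\end{lemma}

\begin{proof}
Assumption (A1) holds by construction. The norms $\|X_v^2-Y_v^2\|_p$ and $\|(X_v^\circ)^2-Y_v^2\|_p$ are at most $C_pe^{-\theta v/2}$. This proves \eqref{close}. It also lets us replace $S_t$ by $\int_0^t(Y_v^2-\lambda)dv$ when checking (A2) and (A3). The latter variable lies in the second chaos and has variance $2\iint_{[0,t]^2}\rho(u-v)^2du\,dv\leq Cb_t^2$, which gives (A2).

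Let $f$ be a step function on $[0,K]$. For $k\geq2$, the $k$th cumulant of $b_t^{-1}\int f(v/t)(Y_v^2-\lambda)dv$ is $2^{k-1}(k-1)!\operatorname{tr}A_t^k$, where $A_t$ acts on $L^2[0,K]$ with kernel $tb_t^{-1}f(x)\rho(t(x-y))$.

Suppose $H\leq3/4$. By \eqref{rho} and \eqref{b}, the measures $2t^2b_t^{-2}\rho(tx)^2dx$ on $[-K,K]$ converge weakly to $\delta_0$. Hence $2\operatorname{tr}A_t^2\to\int f^2$, and the Hilbert--Schmidt norm of $A_t$ stays bounded. By Young's inequality,
\[
\|A_t\|_{\rm op}\leq\frac{C}{b_t}\int_{-Kt}^{Kt}|\rho(s)|\,ds\leq C\,\frac{1+t^{2H-1}}{b_t}\longrightarrow0.
\]
So $|\operatorname{tr}A_t^k|\leq\|A_t\|_{\rm op}^{k-2}\|A_t\|_{\rm HS}^2\to0$ for $k\geq3$.

Suppose $H>3/4$. Then $|\rho(s)|\leq C|s|^{2H-2}$, and this bound is locally square integrable. By dominated convergence, $A_t$ tends in Hilbert--Schmidt norm to the operator with kernel \eqref{RosA}.

In both cases the cumulants converge to those of $\int f\,dZ$. This proves (A3).
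\end{proof}

\subsection{Continuous case}

The LSE of \cite{HN,HNZ} is
\begin{equation}\label{LSE}
\widehat\theta_t=-\frac{\int_0^tX_s\,dX_s}{\int_0^tX_s^2\,ds}=\theta-\frac{I_2(f_t)}{\int_0^tX_s^2\,ds},\qquad f_t(u,v)=\tfrac12e^{-\theta|u-v|}\one_{[0,t]^2}(u,v).
\end{equation}
The stochastic integral is of divergence type, and we take the second expression as the definition for all $H$. Let $\widehat\mu_{m,n}$ be the measure \eqref{logav} for $G_k=(\theta-\widehat\theta_k)/\sigma_k$, and put
\[
\Theta_H(\ep)=\inf\{\cI_H(\nu):d_K(\nu,\nu_H)\geq\ep\},\qquad0<\ep<1.
\]
The following theorem is our main result.

\begin{theorem}\label{thCont}
Let $\theta>0$ and $H\in(0,1)$, and let $m_n$ be integers with $1\leq m_n<n$ for large $n$.
\begin{itemize}
\item[(i)] If $n/m_n\to\infty$, then $\widehat\mu_{m_n,n}$ satisfies the LDP with speed $\log(n/m_n)$ and rate $\cI_H$. For $H\leq3/4$ this rate is given by \eqref{DV}.
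\item[(ii)] We have $0<\Theta_H(\ep)<\infty$ for all $\ep\in(0,1)$. The relation
\[
P\big(d_K(\widehat\mu_{1,n},\nu_H)\geq\ep\big)=n^{-\Theta_H(\ep)+o(1)}
\]
holds for all such $\ep$ if $H\leq3/4$, and for all but at most countably many if $H>3/4$.
\item[(iii)] If $\log(n/m_n)/\log\log n\to\infty$, then $d_K(\widehat\mu_{m_n,n},\nu_H)\to0$ almost surely.
\item[(iv)] If $m_n=\lceil n/(\log n)^c\rceil$ with $c>0$, then almost surely the set of limit points of $\widehat\mu_{m_n,n}$ is $\{\cI_H\leq1/c\}$. This set contains measures other than $\nu_H$.
\end{itemize}
The same holds if $\sigma_k$ is replaced by any asymptotically equivalent sequence of positive numbers.
\end{theorem}

The ASCLT of \cite{CE} for the LSE is the case $m_n=1$, $1/2<H<3/4$ of (iii). The normalization used in its proof is $\|I_2(f_k)\|_2/(\lambda k)\sim\sigma_k$. To illustrate (iv), let $H\leq3/4$. By \eqref{DV}, the normal law with mean $x$ and variance $s^2>0$ is a limit point if and only if $x^2+(s-1/s)^2\leq8/c$.

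\begin{proof}
\emph{Step 1: reduction to Section 3.}
Let $h_s(u)=e^{-\theta(s-u)}\one_{[0,s]}(u)$. Direct integration gives $f_t=\theta\int_0^th_s^{\otimes2}ds+\frac12h_t^{\otimes2}$. Since $I_2(h_s^{\otimes2})=X_s^2-\E X_s^2$,
\begin{equation}\label{ito}
I_2(f_t)=\theta\int_0^t(X_s^2-\E X_s^2)\,ds+\tfrac12(X_t^2-\E X_t^2).
\end{equation}
For $t\geq1$ let $k=\lceil t\rceil$ and $G_t=(\theta-\widehat\theta_k)/\sigma_k$. This process has the form \eqref{ratio}, with
\[
D_t=\frac{\theta^{-1}I_2(f_k)-S_t}{b_t},\qquad R_t=\frac{b_k}{b_t}\cdot\frac1{\lambda k}\int_0^kX_s^2\,ds.
\]
By \eqref{ito}, Lemma~\ref{lemS} and the exponential convergence of $\E X_s^2$ to $\lambda$,
\[
\|D_t\|_p\leq\frac{C_p}{b_t},\qquad\Big\|\frac1{\lambda k}\int_0^kX_s^2\,ds-1\Big\|_p\leq C_p\frac{b_k}k.
\]
Both bounds are $O(t^{-\delta})$ for some $\delta>0$ independent of $p$. The deterministic factor $b_k/b_t$ tends to $1$. Markov's inequality therefore gives (A4). An equivalent normalization only multiplies $R_t$ by another deterministic factor tending to $1$.

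The measure $\mu^G_{\log m,\,\log(n/m)}$ gives to $G_k$, $m<k\leq n$, a weight proportional to $\log\frac k{k-1}=\frac1k+O(k^{-2})$. So it differs from $\widehat\mu_{m,n}$ by $O(1/\log(n/m))$ in total variation. Theorem~\ref{thLDP} gives the LDP in (i), and Theorem~\ref{thAS}(i) gives (iii). In (iv) the window is $[u-c\log u+o(1),u]$ with $u=\log n$, and consecutive values of $u$ differ by $o(1)$. Hence Theorem~\ref{thAS}(ii) identifies the limit points.

\emph{Step 2: the rate for $H\leq3/4$.}
Here $\zeta$ is the stationary Ornstein--Uhlenbeck diffusion with generator $\mathcal A=\frac12(\partial_x^2-x\partial_x)$. Formula \eqref{DV} is its Donsker--Varadhan functional \cite{DV}, and we recall the identification. By the Feynman--Kac formula,
\[
\E\exp\int_0^\tau\varphi(\zeta_u)\,du=\big\langle1,e^{\tau(\mathcal A+\varphi)}1\big\rangle_{L^2(\cN)}.
\]
The self-adjoint operator $\mathcal A+\varphi$ has compact resolvent and a nonnegative ground state. So $\Lambda(\varphi)$ is its largest eigenvalue:
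\[
\Lambda(\varphi)=\sup\Big\{\int\varphi\psi^2\,d\cN-\frac12\int(\psi')^2d\cN:\ \psi\geq0,\ \int\psi^2d\cN=1\Big\}.
\]
For $\nu=\psi^2\cN$, the energy $\frac12\int(\psi')^2d\cN$ equals the right side of \eqref{DV}. This is a convex function of $\nu$. It has compact level sets, since the Gaussian Sobolev space embeds compactly in $L^2(\cN)$. By Fenchel--Moreau duality it coincides with \eqref{rate}.

\emph{Step 3: measures of finite rate far from $\nu_H$.}
We claim that
\begin{equation}\label{far}
\sup\{d_K(\nu,\nu_H):\cI_H(\nu)<\infty\}=1.
\end{equation}
For $H\leq3/4$ it suffices to take translates of $\cN$. Let $H>3/4$. Then $\zeta_u=I_2^W(k_u)$, where $k_u=e^{-\gamma u}K_{e^u}$ is the kernel of a nonnegative operator of norm at most $1$. For $\beta>0$ and $\tau>1$, let $\widetilde P$ be the Cameron--Martin measure under which $W$ is shifted by $h(y)=\beta y^{-1/2}\one_{[1,e^\tau]}(y)$. Its relative entropy is $\frac12\int h^2=\beta^2\tau/2$. Under $\widetilde P$, the variable $\zeta_u$ has mean $x_u=\langle k_uh,h\rangle$ and variance $1+4\|k_uh\|^2\leq1+4x_u$.

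For $2\leq s\leq e^\tau$, restricting the integral to $[s/2,s]$ gives $\int e_sh\geq\beta s^{H-1}/C$. By \eqref{Ros}, it follows that $x_u\geq\beta^2/C$ for $1\leq u\leq\tau$. Given $K,\delta>0$, Chebyshev's inequality thus provides $\beta$, independent of $\tau$, such that $\widetilde P(\zeta_u<K+1)\leq\delta$ for $1\leq u\leq\tau$. Let $\varphi(x)=1\wedge(x-K)_+$. Varadhan's lemma and Jensen's inequality under $\widetilde P$ give, for all $M>0$,
\[
\sup_\nu\{M\nu(\varphi)-\cI_H(\nu)\}=\Lambda(M\varphi)\geq M(1-\delta)-\beta^2/2.
\]
Taking $M$ large, we find $\nu$ of finite rate with $\nu((K,\infty))\geq1-2\delta$. Since $K$ and $\delta$ are arbitrary, \eqref{far} follows.

Consequently $\Theta_H(\ep)<\infty$. By convexity, mixing such a $\nu$ with $\nu_H$ also proves the last assertion of (iv).

\emph{Step 4: proof of (ii).}
The level sets of $\cI_H$ are $d_K$-compact, so the infimum $\Theta_H(\ep)$ is attained at some $\nu\neq\nu_H$. It is therefore positive. By (i), the relation in (ii) holds whenever
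\begin{equation}\label{cont}
\inf\{\cI_H(\nu'):d_K(\nu',\nu_H)>\ep\}=\Theta_H(\ep).
\end{equation}
This is true at every continuity point of the nondecreasing function $\Theta_H$, hence for all but at most countably many $\ep$.

Let $H\leq3/4$. The minimizer $\nu$ is atomless, so the supremum defining $d_K(\nu,\cN)$ is attained at a real point. The normal distribution function is strictly increasing, so translating $\nu$ in the appropriate direction strictly increases $d_K(\nu,\cN)$. By \eqref{DV} and Minkowski's inequality, a translation by $\delta$ changes $\sqrt{8\cI_H}$ by at most $|\delta|$. Letting $\delta\to0$ gives \eqref{cont} for every $\ep\in(0,1)$.
\end{proof}

\subsection{Discrete case}

Fix $\alpha\in(0,1)$. Suppose that $X$ is observed at the times $t_i=i\Delta_n$, $0\leq i\leq n$, where $\Delta_n=n^{-\alpha}$, and put $T_n=n\Delta_n=n^{1-\alpha}$. The moment estimator (see \cite{HNZ}) is
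\[
\overline\theta_n=\Big(\frac{Q_n}{H\Gamma(2H)}\Big)^{-1/(2H)},\qquad Q_n=\frac1n\sum_{i=1}^nX_{t_i}^2.
\]
Let $\overline\mu_{m,n}$ be the measure \eqref{logav} formed with the variables $2H(\theta-\overline\theta_k)/\sigma_{T_k}$.

\begin{theorem}\label{thDisc}
Let $\theta>0$, $H\in(0,1)$ and $\alpha\in(0,1)$. Assertions \emph{(i)--(iv)} of Theorem~\ref{thCont} hold for $\overline\mu_{m,n}$, with $(1-\alpha)\cI_H$ and $(1-\alpha)\Theta_H$ in place of $\cI_H$ and $\Theta_H$.
\end{theorem}

\begin{proof}
Consider the signed measure $\varpi_n=\Delta_n\sum_{i=1}^n\delta_{t_i}-\one_{[0,T_n]}(s)\,ds$. Its total variation is $2T_n$, and $|\int\psi\,d\varpi_n|\leq\Delta_n\int|\psi'|$ for absolutely continuous $\psi$. By \eqref{rho}, the derivative of $\rho^2$ is integrable on $\R$. Hence
\[
\E\Big(\int(Y_s^2-\lambda)\,\varpi_n(ds)\Big)^2=2\iint\rho(s-s')^2\varpi_n(ds)\varpi_n(ds')\leq CT_n\Delta_n.
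\]
Replacing $Y$ by $X$ changes the integral by $O(1)$ in every $L^p$. By the equivalence of norms on the second chaos and \eqref{close},
\begin{equation}\label{riem}
\|T_n(Q_n-\lambda)-S_t\|_p\leq C_p\big(1+\sqrt{T_n\Delta_n}\big)\qquad\text{if }0\leq T_n-t\leq1.
\end{equation}

For $t\geq1$ let $k=\lceil t^{1/(1-\alpha)}\rceil$, so that $0\leq T_k-t\leq1$. Put $G_t=2H(\theta-\overline\theta_k)/\sigma_{T_k}$. The function
\[
r(x)=\frac{x-1}{2H(1-x^{-1/(2H)})},\qquad r(1)=1,
\]
is positive and continuous on $(0,\infty)$. Since $\overline\theta_k=\theta(Q_k/\lambda)^{-1/(2H)}$, the process $G$ has the form \eqref{ratio} with
\[
D_t=\frac{T_k(Q_k-\lambda)-S_t}{b_t},\qquad R_t=\frac{b_{T_k}}{b_t}\,r\Big(\frac{Q_k}\lambda\Big).
\]
We have $b_t\geq\sqrt t/C$ and $\Delta_k\leq t^{-\alpha/(1-\alpha)}$. So \eqref{riem} and (A2) give
\[
\|D_t\|_p\leq C_p\big(t^{-1/2}+t^{-\alpha/(2-2\alpha)}\big),\qquad\|Q_k-\lambda\|_p\leq C_p\,b_t/t,
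\]
and (A4) follows from Markov's inequality.

As before, $\overline\mu_{m,n}$ is within $O(1/\log(n/m))$ in total variation of $\mu^G_{a,L}$, where now $a=(1-\alpha)\log m$ and $L=(1-\alpha)\log(n/m)$. Thus Theorem~\ref{thLDP} gives the LDP with speed $\log(n/m_n)$ and rate $(1-\alpha)\cI_H$, and Theorem~\ref{thAS}(i) gives (iii). In (iv) the window ends at $u=(1-\alpha)\log n$ and has length $(1-\alpha)c\log u+O(1)$. So Theorem~\ref{thAS}(ii) applies with the constant $(1-\alpha)c$. The remaining assertions follow from Steps 2--4 of the proof of Theorem~\ref{thCont}.
\end{proof}

\begin{remark}\label{remLSE}
The 2012 preprint version of \cite{CE} states strong consistency and an ASCLT for the discretized LSE
\[
\widetilde\theta_n=-\frac{\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})}{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}
=\frac{T_n^{-1}\big(\sum_{i=1}^n(X_{t_i}-X_{t_{i-1}})^2-X_{T_n}^2\big)}{2n^{-1}\sum_{i=1}^nX_{t_{i-1}}^2}.
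\]
These statements cannot hold if the products are ordinary ones. Since $\|X_t-X_s\|_p\leq C_p|t-s|^H$, the last numerator is $O(\Delta_n^{2H-1}+T_n^{-1})$ in every $L^p$. By \eqref{riem}, the last denominator tends to $2\lambda$ in every $L^p$ at a polynomial rate independent of $p$. For $H>1/2$, the Borel--Cantelli lemma then gives $\widetilde\theta_n\to0$ almost surely. This is why Theorem~\ref{thDisc} is stated for $\overline\theta_n$.
\end{remark}

\end{document}
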